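# Random Smoothing Can Certify More Classes in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many classes random smoothing can certify when an adversary may change every pixel of an image in $[-1,1]^d$ by $\epsilon$. Blum et al. (2020) proved that this threat requires noise of variance $\Omega(\epsilon^2d)$ in most pixels, and argued that smoothed classifiers therefore become trivial as $d$ grows. Gaussian noise does certify only $e^{\Theta(1/\epsilon^2)}$ classes, however large $d$ is. We show that the best noise certifies $d\cdot e^{\Theta(1/\epsilon^2)}$ classes when the images are random. It certifies $d^{\Theta(1/\epsilon^2)}$ classes when the images may be designed and the base classifier is linear. The upper bounds allow any noise distribution, chosen after seeing the images. All results extend to $\ell_p$ attacks of radius $\epsilon d^{1/p}$ with $p\ge2$.

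## 1 Introduction

Random smoothing makes a classifier provably robust by taking a vote over noisy copies of its input (Lecuyer et al., 2019; Cohen et al., 2019). Against $\ell_p$ attacks with $p>2$, the necessary noise grows with the dimension. Blum et al. (2020) proved this for all noise distributions, and showed that the Gaussian has the smallest possible variance up to a constant factor.

**From noise magnitude to the number of classes.** A large variance does not determine how much information the noise destroys. A direct test of whether smoothed classifiers become trivial is to count the images that they can tell apart:

> *At a fixed radius per pixel, how many classes can one smoothed classifier certify, and how does this number depend on the dimension?*

**Preliminaries.** Images lie in $[-1,1]^d$, where $d\ge2$. For a possibly randomized base classifier $f$, let $f_y(z)=\Pr(f(z)=y)$. A noise distribution $\mathcal D$ gives class $y$ the score $G_y(x)=\mathbb E_{\eta\sim\mathcal D}f_y(x+\eta)$. The smoothed classifier $g$ returns the top class, and $\Delta(x)$ is the difference between the two largest scores.

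Fix $p\in[2,\infty]$ and $0<\epsilon\le1$, and let $\mathcal A=\{v:\|v\|_p\le\epsilon d^{1/p}\}$. Writing $|\cdot|$ for the Euclidean norm, we have
$$[-\epsilon,\epsilon]^d\subseteq\mathcal A\subseteq\{v:|v|\le\epsilon\sqrt d\}.$$
Our upper bounds use only the first inclusion, and our constructions only the second.

Call $\mathcal D$ *$(\epsilon,\delta)$-robust* if, for every base classifier, $\Delta(x)>\delta$ implies that $g$ is constant on $x+\mathcal A$. Blum et al. (2020, Lemmas 1.1 and A.1) show that
$$\sup_{v\in\mathcal A}\operatorname{TV}(\mathcal D,\mathcal D+v)\le\tfrac\delta2\ \Longrightarrow\ \mathcal D\text{ is }(\epsilon,\delta)\text{-robust}\ \Longrightarrow\ \sup_{v\in\mathcal A}\operatorname{TV}(\mathcal D,\mathcal D+v)\le\delta.\tag{1}$$
Because scores are estimated by sampling, we require a fixed slack $\gamma\in(0,1/2]$.

**Definition 1.** The pair $(\mathcal D,f)$ *certifies* a labeled image $(x,y)$ if $g(x)=y$ and $\Delta(x)\ge\delta+\gamma$ for some $\delta\ge0$ such that $\mathcal D$ is $(\epsilon,\delta)$-robust.

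When finitely many images are certified, the smallest of their values of $\delta$ serves for all of them. The positive constants $c$ and $C$ depend only on $\gamma$ and may change between occurrences.

### 1.1 Our results

For a small fixed $\epsilon$ and large $d$, the answers are as follows.

| Noise | Images | Base classifier | Number of classes |
|---|---|---|---|
| best Gaussian | random or designed | arbitrary | $e^{\Theta(1/\epsilon^2)}$ |
| best overall | random | arbitrary | $d\cdot e^{\Theta(1/\epsilon^2)}$ |
| best overall | designed | convex decision regions | $d^{\Theta(1/\epsilon^2)}$ |

**Random images.** Our first result determines how many random images smoothing can memorize.

**Theorem 1.1.** *Let $x_1,\dots,x_N$ be independent and uniform in $[-1,1]^d$.*

*(a) Suppose $d^{-1/2}\le\epsilon\le c$ and $N\le d\,e^{c/\epsilon^2}$. With probability at least $1-Ce^{-cd}$, there is a noise distribution $\mathcal D$ such that, for every labeling, some pair $(\mathcal D,f)$ certifies all $N$ images. The noise is log-concave and has variance at most $16\epsilon^2d$ in every pixel.*

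*(b) Suppose $N>d$, and let $\mathrm{Acc}$ be the largest fraction of the labeled images certified by a single pair $(\mathcal D,f)$. Then*
$$\mathbb E\,\mathrm{Acc}\le\frac{C}{\epsilon^2\log(N/d)}\qquad\text{for distinct labels,}$$
$$\mathbb E\,\mathrm{Acc}\le\frac12+\frac{C}{\epsilon^2\log(N/d)}\qquad\text{for independent uniform binary labels.}$$

So for $2\le N\le e^{cd}$ random classes, the best certified radius has order $1/\sqrt{\log(2+N/d)}$. The noise in (a) matches the order of the variance lower bound of Blum et al. (2020).

Part (b) holds for every image distribution $\mu$ satisfying the logarithmic Sobolev inequality
$$\operatorname{Ent}_\mu(F^2)\le2\int|\nabla F|^2\,d\mu.\tag{2}$$
This includes every 1-Lipschitz image of a standard Gaussian (Gross, 1975). The uniform distribution is such an image, under the coordinatewise map $2\Phi-1$, where $\Phi$ is the Gaussian distribution function.

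**Designed images.** Structured images allow far more classes.

**Theorem 1.2.** *Let $f$ be deterministic with convex decision regions, and let $\mathcal D$ be arbitrary. If $(\mathcal D,f)$ certifies $N$ images with distinct labels, then $N\le d^{C/\epsilon^2}$. Conversely, for $d^{-1/2}\le\epsilon\le c$, some pair with a linear base classifier certifies at least $(2\epsilon^2d)^{c/\epsilon^2}$ images with distinct labels.*

Both bounds are $d^{\Theta(1/\epsilon^2)}$ when $d^{-0.49}\le\epsilon\le c$. For comparison, we also bound Gaussian noise and the unrestricted problem.

**Proposition 1.3.** *Suppose $(\mathcal D,f)$ certifies $N$ images with distinct labels. Then $N\le e^{C\sqrt d/\epsilon}$. If $\mathcal D$ is Gaussian, with any covariance, then $N\le e^{C/\epsilon^2}$. For $d^{-1/2}\le\epsilon\le c$, random images attain the Gaussian bound up to the value of $C$.*

**From robustness to Fisher information.** Robust noise may have atoms, no moments, or a rapidly oscillating density. The following lemma, proved in Appendix A, replaces it by smooth noise. Let $\mathcal W$ be the set of smooth real functions $\psi$ on $\mathbb R^d$ such that $\|\psi\|_2=1$, $\nabla\psi\in L^2$, and both $\psi$ and $\nabla\psi$ are bounded. Put
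$$M(\psi)=\int\nabla\psi\,\nabla\psi^\top,\qquad\beta=\gamma/16.$$
The density $\psi^2$ has Fisher information matrix $4M(\psi)$.

**Lemma 1.4.** *Let $\mathcal D$ be $(\epsilon,\delta)$-robust with $\delta+\gamma\le1$. Let $S$ be positive definite with diagonal entries at most $1$. There is $\psi\in\mathcal W$ with $\operatorname{tr}(SM(\psi))\le C/\epsilon^2$ such that, for every Borel $h:\mathbb R^d\to[-1,1]$,*
$$\int h\,d\mathcal D\ge\delta+\gamma\quad\Longrightarrow\quad\int h\,\psi^2\ge\beta.$$

### 1.2 Technical overview

**The constructions.** Gaussian noise fails through its tails: among many competing classes, one eventually receives a large boost. We cut off the tail in the direction of every image. The cost in Fisher information is governed by the operator norm of the Gram matrix of these directions. For random images, that norm is about $1+N/d$, which explains the factor $d$. For designed images, we use as classes the same orthogonal corners of the cube that Blum et al. (2020) use as attacks.

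**The upper bound for random images.** The noise passes only $O(1/\epsilon^2)$ bits about a fresh image. The difficulty is that it may be tailored to the sample. We pass to the region under its density, which turns total variation into a squared $L^2$ distance. The sample then enters only through its characteristic function on a Euclidean ball, and this converges uniformly at rate $\sqrt{d/N}$.

**The upper bound for convex regions.** Conditioning on the midpoint of two noise samples gives symmetric convex subsets of the decision regions. Each contains most of a Gaussian that is narrower than the noise by a factor $\sqrt{\log d}$. The Gaussian bound then applies with $\epsilon^{-2}\log d$ in place of $\epsilon^{-2}$.

## 2 Related Works

**Limits of random smoothing.** Blum et al. (2020) and Kumar et al. (2020) bound the radius in terms of the noise magnitude. Yang et al. (2020) obtain a radius bound of order $d^{1/p-1/2}$ for schemes that distinguish every two inputs at unit distance. That requirement includes inputs differing in one pixel, so their bound does not apply to a given set of well-separated images. Gao et al. (2020) and Mohapatra et al. (2020) study accuracy loss for particular families of noise. We know of no earlier determination of the number of certifiable classes under unrestricted noise.

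**Capacity and soft covering.** Measuring a model by the random labels it can fit goes back to Cover (1965). Bubeck and Sellke (2021) give a robust version for parametrized models. Lemma 3.2 is a soft-covering lemma (Wyner, 1975; Han and Verdú, 1993) in which the channel may be chosen after the codebook. Bounding mutual information through (2) follows Aras et al. (2019).

**Bounded noise and convex geometry.** Squared-cosine densities appear in work on foams (Kindler et al., 2008) and discrepancy (Smirnov and Vershynin, 2026). The latter paper also relates Fisher information on convex bodies to Dirichlet eigenfunctions; see also Brazitikos (2026). Dagan and Kur (2022) use bounded noise to avoid a Gaussian union bound in differential privacy. Guha (2011) uses Hadamard codewords for a related gain in optical communication. The Fourier step of Lemma 1.4 follows the factorization arguments of Maurey (1974) and Aharoni et al. (1985).

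Theorem 1.2 uses one recent result, due to Bizeul and Klartag (2025) together with an estimate of Chen and Klartag (2026) and Letwin (2026). Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$.

**Theorem 2.1** (see Bizeul, 2026, Theorem 1.2). *If $X$ is a centered log-concave vector in $\mathbb R^d$ with identity covariance, then every norm satisfies $\mathbb E\|Z\|\le C\sqrt{\log d}\;\mathbb E\|X\|$, where $C$ is universal.*

## 3 Analysis of Main Results

Write $q_v=q(\cdot-v)$. For a density $q$ with Fisher information matrix $J$, Cauchy–Schwarz gives
$$\operatorname{TV}(q,q_v)\le\tfrac12\|\partial_vq\|_1\le\tfrac12\sqrt{v^\top Jv}.\tag{3}$$

The *subgraph indicator* of $q$ is $u(z,t)=\mathbb I\{0<t<q(z)\}$. Translations and convolutions act on $z$ only. Note that $\|u\|_2=1$ and $\|u-u_v\|_2^2=\|q-q_v\|_1$.

By Plancherel's theorem, every square-integrable function $\phi$ of $z$ or of $(z,t)$ has a *spectral measure* $\omega$ on $\mathbb R^d$, of mass $\|\phi\|_2^2$. For finite signed measures $\nu$, it satisfies
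$$\|\phi*\nu\|_2^2=\int|\hat\nu|^2\,d\omega,\qquad\|\phi-\phi_v\|_2^2=2\int(1-\cos\langle\xi,v\rangle)\,d\omega(\xi).\tag{4}$$

### 3.1 Analysis of Theorem 1.1

**The construction.** We first show how cheaply the Gaussian tails can be removed.

**Lemma 3.1.** *Let $\theta_1,\dots,\theta_N$ be unit vectors and $\Lambda=\|\sum_i\theta_i\theta_i^\top\|_{\mathrm{op}}$. There is a symmetric log-concave vector $\eta$, with covariance at most $I$ and Fisher information at most $3I$, such that almost surely*
$$\max_i|\langle\theta_i,\eta\rangle|\le3+\sqrt{2\log\Lambda}.$$

*Proof.* Let $T=1+\sqrt{2\log\Lambda}$. Define $\chi(t)=\cos((|t|-T)_+)$ for $|t|<T+\pi/2$, and $\chi(t)=0$ otherwise. Let $\eta$ have density
$$q(z)\propto e^{-|z|^2/2}\prod_i\chi(\langle\theta_i,z\rangle)^2.$$
This density is even and log-concave, and it has the required support. By Prékopa's theorem, each one-dimensional marginal is a standard Gaussian density times an even log-concave function. Such a function is nonincreasing in $|t|$, so the marginal has variance at most $1$.

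Write $q=e^{-V}$ on the interior of its support. Since $\nabla q$ is Lipschitz and decays rapidly, $\int\nabla^2q=0$. Therefore
$$J=\mathbb E\,\nabla^2V(\eta)=I+\sum_i\mathbb E\,U(\langle\theta_i,\eta\rangle)\,\theta_i\theta_i^\top,\qquad U(t)=\frac{2\,\mathbb I\{|t|>T\}}{\chi(t)^2}.$$
The density of $\langle\theta_i,\eta\rangle$ is proportional to $e^{-t^2/2}\chi(t)^2m_i(t)$, where $m_i$ is again even and nonincreasing in $|t|$. The factor $\chi^2$ cancels the denominator of $U$, so
$$\mathbb E\,U(\langle\theta_i,\eta\rangle)\le\frac{2\int_{|t|>T}e^{-t^2/2}m_i}{\int_{|t|\le T}e^{-t^2/2}m_i}\le\frac{2\Pr(|Z_1|>T)}{\Pr(|Z_1|\le T)}\le\frac{2e^{-T^2/2}}{0.68}\le\frac2\Lambda.$$
Hence $J\preceq3I$. ∎

*Proof of Theorem 1.1(a).* Here $N\le de^{cd}$. We apply Hoeffding's inequality with a union bound, and the norm bound for matrices with independent subgaussian entries (Vershynin, 2018, Theorem 4.4.5). With the stated probability,
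$$|x_i|^2\ge d/4,\qquad\langle x_i,x_j\rangle\le d/8\quad(i\ne j),\qquad\Big\|\sum_ix_ix_i^\top\Big\|_{\mathrm{op}}\le C(N+d).$$
Apply Lemma 3.1 to $\theta_i=x_i/|x_i|$. Then $\Lambda\le C(1+N/d)$, so $3+\sqrt{2\log\Lambda}<1/(64\epsilon)$ when $c$ is small enough.

Let $\mathcal D$ be the law of $\zeta=4\epsilon\sqrt d\,\eta$. By (3) and (1), it is $(\epsilon,1/2)$-robust. Also $|\langle x_j,\zeta\rangle|<d/16$ for every $j$. Thus $\arg\max_j\langle x_j,x_i+\zeta\rangle=i$ almost surely. The base classifier that returns the label of this index has $\Delta(x_i)=1$ for all $i$. ∎

**The upper bound.** For $R\ge1$, let $\mathcal Q_R=\{\psi^2:\psi\in\mathcal W,\ \operatorname{tr}M(\psi)\le R^2\}$. Expectations of suprema may be read as outer expectations.

**Lemma 3.2.** *Let $\mu$ satisfy (2), and let $N>d$. For independent samples $x_i\sim\mu$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{q\in\mathcal Q_R}\Big\|\frac1N\sum_{i=1}^N\sigma_iq_{x_i}\Big\|_1\le\frac{CR^2}{\log(N/d)}.$$

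*Proof.* We may center $\mu$. The Poincaré inequality implied by (2) then gives $\mathbb E|x_i|^2\le d$. Put
$$\mu_N=\frac1N\sum_i\delta_{x_i},\qquad\nu=\frac1N\sum_i\sigma_i\delta_{x_i},\qquad\nu'=\mu_N-\mu.$$
Fix $k>0$ and $B\ge1$. Let $q=\psi^2\in\mathcal Q_R$ have subgraph indicator $u$, and set $\bar q=q*\mu$.

First we find a set of bounded volume that carries most of $u*\mu$. For independent $X\sim\mu$ and $\eta\sim q$, let $\iota=\log(q(\eta)/\bar q(X+\eta))$. By (2),
$$I(X;X+\eta)=\mathbb E\,\iota=\int\operatorname{Ent}_\mu\big(\psi(z-\cdot)^2\big)\,dz\le2R^2.\tag{5}$$
Since $\mathbb Ee^{-\iota}\le1$, the negative part of $\iota$ has mean at most $1$. The set $H=\{(z,t):0<t<e^k\bar q(z)\}$ has volume $e^k$, and
$$\int_{H^c}u*\mu=\mathbb E\int\big(q(z-X)-e^k\bar q(z)\big)_+dz\le\Pr(\iota>k)\le\frac{3R^2}k.$$

We have $|u*\nu|\le u*\mu_N=u*\mu+u*\nu'$ and $\int u*\nu'=0$. Therefore
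$$\begin{aligned}\|q*\nu\|_1\le\|u*\nu\|_1&\le\int_H|u*\nu|+\int_{H^c}u*\mu-\int_Hu*\nu'\\&\le\frac{3R^2}k+e^{k/2}\big(\|u*\nu\|_2+\|u*\nu'\|_2\big).\end{aligned}\tag{6}$$

Next we bound these two norms by a quantity that does not involve $q$. Let $\omega$ be the spectral measure of $u$. By (3) and (4),
$$\int(1-\cos\langle\xi,v\rangle)\,d\omega=\operatorname{TV}(q,q_v)\le\sqrt{v^\top M(\psi)v}.$$
Averaging over $v=Z/B$ gives $\int(1-e^{-|\xi|^2/(2B^2)})\,d\omega\le R/B$, so $\omega\{|\xi|>B\}\le3R/B$. Since $|\hat\nu|\le1$ and $|\hat\nu'|\le2$, equation (4) yields
$$\|u*\nu\|_2+\|u*\nu'\|_2\le W+3\sqrt{3R/B},\qquad W=\sup_{|\xi|\le B}|\hat\nu(\xi)|+\sup_{|\xi|\le B}|\hat\nu'(\xi)|.$$
Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991), applied to $\sin$ and $\cos-1$, give
$$\mathbb EW\le\frac C{\sqrt N}+CB\,\mathbb E\Big|\frac1N\sum_i\sigma_ix_i\Big|\le CB\sqrt{d/N}.$$

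Choose $B=(N/d)^{1/3}$ and $k=\frac16\log(N/d)$. By (6), the expected supremum is at most
$$\frac{18R^2}{\log(N/d)}+C\sqrt R\,(N/d)^{-1/12}\le\frac{CR^2}{\log(N/d)}.\qquad∎$$

*Proof of Theorem 1.1(b).* Take any pair that certifies at least one image. Lemma 1.4 with $S=I$ gives $q\in\mathcal Q_R$, where $R=C/\epsilon$.

Suppose the labels $y_i$ are distinct. Taking $h=f_{y_i}(x_i+\cdot)$ shows that every certified image satisfies
$$\int f_{y_i}\,q_{x_i}\ge\beta.\tag{7}$$
Since $\sum_if_{y_i}\le1$, the certified fraction is at most
$$\frac1{\beta N}\int\max_iq_{x_i}\le\frac1\beta\,\mathbb E_\sigma\Big\|\frac1N\sum_i\sigma_iq_{x_i}\Big\|_1.$$
Here we used $\max_i|a_i|\le\mathbb E|\sum_i\sigma_ia_i|$. Lemma 3.2 gives the first bound.

Now suppose the labels are uniform signs $\sigma_i$. Let $F(x)=\int(f_{+1}-f_{-1})q_x$. By Lemma 1.4, every certified image has $\sigma_iF(x_i)\ge\beta$. With $\ell(t)=\max(-1,\min(1,t/\beta))$, the certified fraction is at most
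$$\frac12+\frac1{2N}\sum_i\sigma_i\,\ell(F(x_i)).$$
Take the supremum over all $f$ and all $q\in\mathcal Q_R$, and then the expectation. The contraction inequality removes $\ell$ at the cost of a factor $1/\beta$. Since $|f_{+1}-f_{-1}|\le1$, Lemma 3.2 bounds what remains. ∎

### 3.2 Analysis of Theorem 1.2

**The construction.** Let $k=\lfloor1/(32\pi^2\epsilon^2)\rfloor\ge1$, and let $b$ be the power of two in $(d/(2k),d/k]$. Take $k$ disjoint blocks of $b$ pixels. An image places one row of a $b\times b$ Hadamard matrix in each block, and zeros elsewhere. There are $b^k\ge(2\epsilon^2d)^{c/\epsilon^2}$ such images.

Complete the normalized Hadamard rows of all blocks to an orthonormal basis. In this basis, give the noise independent coordinates with density proportional to $\cos^2(\pi t/\sqrt b)$ on $|t|<\sqrt b/2$. Its Fisher information is $(4\pi^2/b)I$. By (3), every $v\in\mathcal A$ satisfies
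$$\operatorname{TV}(\mathcal D,\mathcal D+v)\le\pi\epsilon\sqrt{d/b}\le\pi\epsilon\sqrt{2k}\le1/4.$$
So the noise is $(\epsilon,1/2)$-robust.

In each block, an image has coordinate $\sqrt b$ along its own row and $0$ along the other rows. Its own coordinate is still the largest after the noise is added. Hence the linear classifier $z\mapsto\arg\max_x\langle x,z\rangle$ has score gap $1$ at every image.

**The upper bound.** We need a counting bound for Gaussians and a comparison on convex sets.

**Lemma 3.3.** *Let $\zeta\sim\mathcal N(m,\Sigma)$ with $\Sigma\succ0$. Suppose $x_i^\top\Sigma^{-1}x_i\le s$ and $\Pr(f(x_i+\zeta)=y_i)\ge\alpha$ for $n$ distinct labels $y_i$. Then $n\le e^s/\alpha^2$.*

*Proof.* The likelihood ratio of $x_i+\zeta$ to $\zeta$ has second moment at most $e^s$. By Cauchy–Schwarz, $\alpha^2\le e^s\Pr(f(\zeta)=y_i)$. Sum over $i$. ∎

**Lemma 3.4.** *Let $\psi\in\mathcal W$, and let $K$ be a symmetric convex set with $\int_K\psi^2\ge\alpha>0$. Then the gauge of $K$ satisfies*
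$$\mathbb E\|M(\psi)^{-1/2}Z\|_K\le C\alpha^{-3/2}\sqrt{\log d}.$$

*Proof.* A nonzero $L^2$ function cannot be constant along a direction, so $M(\psi)\succ0$. After a linear change of variables, $M(\psi)=I$. By intersecting $K$ with a large ball and halving $\alpha$, we may assume that $K$ is bounded.

We first cut $\psi$ off outside $2K$. Fix a unit vector $v$. Every chord of $K$ parallel to $v$ has length at most $2/\|v\|_K$. On almost every such line, $\sup\psi^2\le\int|\psi\,\partial_v\psi|$. Integrating over the lines gives $\alpha\le2/\|v\|_K$. Thus the gauge is $(2/\alpha)$-Lipschitz.

Let $\Omega$ be the interior of $2K$ and put
$$\psi_1(z)=\psi(z)\min\{1,(2-\|z\|_K)_+\}\in H_0^1(\Omega).$$
Then $\|\psi_1\|_2^2\ge\alpha$ and $\|\partial_v\psi_1\|_2\le3/\alpha$. So $M(\psi_1/\|\psi_1\|_2)\preceq aI$, where $a=9/\alpha^3$.

Next we replace this function by a log-concave one. For $A\succ0$, let
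$$\lambda(A)=\min\{\operatorname{tr}(AM(\phi)):\phi\in H_0^1(\Omega),\ \|\phi\|_2=1\}.$$
This is the principal Dirichlet eigenvalue of $-\operatorname{div}(A\nabla)$. It is simple, so $\lambda$ is differentiable with gradient $M(\phi_A)$, where $\phi_A$ is the positive normalized eigenfunction. Since $\lambda(A)\le a\operatorname{tr}A$, the function
$$\lambda(A)+\log\det A-2a\operatorname{tr}A$$
attains its maximum at some $A\succ0$. At that point, $M(\phi_A)=2aI-A^{-1}\preceq2aI$.

The function $\phi_A$ is even by uniqueness. It is log-concave because, after a linear change of variables, it is the principal eigenfunction of the Laplacian on a convex domain (Brascamp and Lieb, 1976). Let $X$ have density $\phi_A^2$ and covariance $\Sigma$. For a unit vector $v$,
$$1=-\int\langle v,z\rangle\,\partial_v(\phi_A^2)\,dz\le2\sqrt{v^\top\Sigma v}\,\sqrt{2a}.$$
Hence $\Sigma\succeq I/(8a)$. Jensen's inequality and Theorem 2.1, applied to $\Sigma^{-1/2}X$, now give
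$$\mathbb E\|Z\|_K\le\sqrt{8a}\;\mathbb E\|\Sigma^{1/2}Z\|_K\le C\sqrt{a\log d}\;\mathbb E\|X\|_K.$$
Finally, $\|X\|_K\le2$. ∎

*Proof of the upper bound in Theorem 1.2.* Apply Lemma 1.4 with $S=\frac12(I+\frac1N\sum_ix_ix_i^\top)$. This gives $\psi\in\mathcal W$ with
$$\frac1N\sum_ix_i^\top M(\psi)x_i\le C/\epsilon^2.$$
As in (7), each convex set $P_i=f^{-1}(y_i)-x_i$ satisfies $\int_{P_i}\psi^2\ge\beta$.

Draw $\eta,\eta'$ independently from $\psi^2$, and put $m=(\eta+\eta')/2$ and $z=(\eta-\eta')/2$. Their joint density is $\Psi^2$, where
$$\Psi(m,z)=2^{d/2}\psi(m+z)\psi(m-z).$$
The conditional density of $z$ given $m$ is the square of $\Psi(m,\cdot)/\|\Psi(m,\cdot)\|_2\in\mathcal W$. Let $M_m$ be the matrix $M$ of this function. Since $\int\psi\nabla\psi=0$,
$$\mathbb E\,M_m=\iint\nabla_z\Psi\,\nabla_z\Psi^\top=2M(\psi).$$

The set $K_{i,m}=(P_i-m)\cap(m-P_i)$ is symmetric and convex. It contains $z$ exactly when $\eta,\eta'\in P_i$, an event of probability at least $\beta^2$. Choose $i$ uniformly at random. With probability at least $\beta^2/2$ over $(i,m)$,
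$$\Pr(z\in K_{i,m}\mid i,m)\ge\beta^2/2.$$
By Markov's inequality, $x_i^\top M_mx_i\le C/\epsilon^2$ except with probability $\beta^2/4$. We can therefore fix one $m$ for which at least $\beta^2N/4$ indices satisfy both conditions.

Let $\zeta=m+M_m^{-1/2}Z/(C\sqrt{\log d})$, with $C$ large. For each of these indices, Lemma 3.4 and Markov's inequality give $\Pr(\zeta-m\in K_{i,m})\ge1/2$. Hence $\Pr(f(x_i+\zeta)=y_i)\ge1/2$. Lemma 3.3 with $s=C\epsilon^{-2}\log d$ yields $\beta^2N/4\le4d^{C/\epsilon^2}$. Enlarging $C$ gives the claim. ∎

### 3.3 Analysis of Proposition 1.3

**Arbitrary noise.** Take $q\in\mathcal Q_R$ as in (7), with $R=C/\epsilon$, and let $\eta\sim q$. Let $X$ be uniform on the $N$ images. Fano's inequality gives $I(X;X+\eta)\ge\beta\log N-\log2$. For $Y=X+sZ+\eta$ with independent summands,
$$I(X;X+\eta)\le I(X,Z;Y)=I(X;Y)+I(Z;Y\mid X)\le\frac d{2s^2}+2s^2R^2.$$
The first term is the Gaussian channel bound. The second follows as in (5), using the Gaussian logarithmic Sobolev inequality. Taking $s^2=\sqrt d/(2R)$ gives $\log N\le C\sqrt d/\epsilon$.

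**Gaussian noise.** Let $\mathcal D$ have covariance $\Sigma$. By (1), $\Sigma$ is nonsingular and
$$2\Phi\big(\epsilon|\Sigma^{-1/2}x_i|/2\big)-1=\operatorname{TV}(\mathcal D,\mathcal D+\epsilon x_i)\le1-\gamma.$$
So $x_i^\top\Sigma^{-1}x_i\le C/\epsilon^2$, and Lemma 3.3 applies with $\alpha=\gamma$.

For the matching construction, replace $\eta$ by $Z$ in the proof of Theorem 1.1(a). The noise $4\epsilon\sqrt d\,Z$ is $(\epsilon,1/5)$-robust by (1). If $N\le e^{c/\epsilon^2}$, then $\max_i|\langle\theta_i,Z\rangle|<1/(64\epsilon)$ with probability at least $0.99$. Every score gap is then at least $0.98$. ∎

## 4 Conclusions

Although the required noise grows with the dimension, so does the number of classes that it can certify. The growth is linear for random images, and polynomial of degree $\Theta(1/\epsilon^2)$ for designed images with convex decision regions. No Gaussian achieves either rate, even though the Gaussian has optimal variance up to a constant. These results concern orders of growth, and we have not evaluated the constructions on natural images.

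One case remains open. When both the images and the decision regions are arbitrary, our bounds for fixed $\epsilon$ are $d^{\Omega(1/\epsilon^2)}$ and $e^{O(\sqrt d/\epsilon)}$. We do not know whether nonconvex regions allow more than polynomially many classes.

## Appendix A: From Robustness to Fisher Information

We prove Lemma 1.4. First observe that, for $|h|\le1$ and $\|v\|_\infty\le\epsilon$,
$$\int h\,d\mathcal D\ge\delta+\gamma/2\quad\Longrightarrow\quad\int h\,d(\mathcal D+v)\ge\gamma/4.\tag{8}$$
Indeed, $h'=(h-\gamma/4)/(1+\gamma/4)$ takes values in $[-1,1]$, and $\int h'\,d\mathcal D>\delta$ because $\delta<1$. Robustness of the binary classifier with $f_{\pm1}=(1\pm h')/2$ gives $\int h'\,d(\mathcal D+v)\ge0$, which is (8).

**Averaging over shifts.** Let $\rho$ be the density of the convolution of $\mathcal D$ with the uniform distribution on $[-\epsilon/2,\epsilon/2]^d$. Let $u$ be its subgraph indicator. Among compactly supported probability measures $\kappa$, minimize
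$$\|u*\kappa\|_2^2+\frac{2r(\kappa)}\epsilon,\qquad r(\kappa)=\max_{v\in\operatorname{supp}\kappa}\|v\|_\infty.$$
The point mass at $0$ has value $1$, so only measures with $r(\kappa)\le\epsilon/2$ compete. These form a weakly compact set. The first term equals $\iint\langle u_v,u_{v'}\rangle\,d\kappa\,d\kappa$ and is continuous, while the second is lower semicontinuous. So a minimizer $\kappa$ exists.

Put $w=u*\kappa$. Convolving $\kappa$ with the uniform measure on $\{\pm v/2\}$ lowers the first term by $\frac14\|w-w_v\|_2^2$. It raises the second by at most $\|v\|_\infty/\epsilon$. Minimality gives
$$\|w-w_v\|_2^2\le4\|v\|_\infty/\epsilon\qquad\text{for all }v.\tag{9}$$

**Trimming.** Let $\tau=\gamma^2/20$ and
$$\tilde\rho(z)=\int_0^\infty(w(z,t)-\tau)_+\,dt.$$
Since $w(z,t)=\kappa\{v:\rho(z-v)>t\}$, this is the $\kappa$-integral of $\rho(z-v)$ with the largest $\tau$ fraction of the values removed.

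Explicitly, let $m(v,z)$ be $1$ or $0$ according as $\rho(z-v)$ is below or above its upper $\tau$-quantile under $\kappa$. On ties, choose the constant in $[0,1]$ that makes $\int m(v,z)\,d\kappa(v)=1-\tau$. Then
$$\tilde\rho(z)=\int m(v,z)\rho(z-v)\,d\kappa(v).$$

Suppose $\int h\,d\mathcal D\ge\delta+\gamma$. The quantity $\int(1-m(v,\cdot))\,d\mathcal D$ has $\kappa$-mean $\tau$. It is therefore at most $\gamma/2$ outside a set of shifts of $\kappa$-measure at most $\gamma/10$. For every remaining $v$, (8) applies to $h\,m(v,\cdot)$. Moreover, $\rho_v$ is a mixture of shifts of $\mathcal D$ by vectors in $[-\epsilon,\epsilon]^d$. Thus
$$\int h\,\tilde\rho\ge\Big(1-\frac\gamma{10}\Big)\frac\gamma4-\frac\gamma{10}\ge\frac\gamma8.\tag{10}$$

Let $\phi=\sqrt{\tilde\rho}$, so that $\|\phi\|_2\le1$. The set $\{w>\tau\}$ has volume at most $1/\tau$. By Cauchy–Schwarz and (9),
$$\|\phi-\phi_v\|_2^2\le\|\tilde\rho-\tilde\rho_v\|_1\le\sqrt{2/\tau}\,\|w-w_v\|_2\le C(\|v\|_\infty/\epsilon)^{1/2}.\tag{11}$$

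**Bounding the frequencies.** Let $\omega$ be the spectral measure of $\phi$, which has mass at most $1$. We use the identity $|s|^{1/4}=c\int_0^\infty(1-\cos ts)\,t^{-5/4}\,dt$. By (4) and (11),
$$\int|\langle\xi,v\rangle|^{1/4}d\omega\le C\int_0^\infty\min\Big\{1,\Big(\frac{t\|v\|_\infty}\epsilon\Big)^{1/2}\Big\}\frac{dt}{t^{5/4}}\le C\Big(\frac{\|v\|_\infty}\epsilon\Big)^{1/4}.\tag{12}$$

We extend this to quadratic forms by the truncation argument for Grothendieck's inequality (Vershynin, 2018, Section 3.5). Let
$$B=\sup_\Sigma\int(\xi^\top\Sigma\xi)^{1/8}\,d\omega,$$
where $\Sigma$ ranges over positive semidefinite matrices with diagonal entries at most $1$. The integrand is at most $\sum_j|\xi_j|^{1/4}$, so $B$ is finite by (12).

Split $V\sim\mathcal N(0,\Sigma)$ as $V'+V''$, where $V_j'=V_j\,\mathbb I\{|V_j|\le t\}$. Then $\mathbb E(V_j'')^2\le3/t^2$. With $a=\mathbb E|Z_1|^{1/4}$,
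$$a(\xi^\top\Sigma\xi)^{1/8}=\mathbb E|\langle\xi,V\rangle|^{1/4}\le\mathbb E|\langle\xi,V'\rangle|^{1/4}+\big(\mathbb E\langle\xi,V''\rangle^2\big)^{1/8}.$$
Integrating and taking the supremum gives
$$aB\le C(t/\epsilon)^{1/4}+(3/t^2)^{1/8}B.$$
For a large absolute constant $t$, this implies $B\le C\epsilon^{-1/4}$.

**Removing the high frequencies.** Let $E=\{\xi:\xi^\top S\xi\le C_1/\epsilon^2\}$. By Markov's inequality, $\omega(E^c)\le(\gamma/32)^2$ for some $C_1$ depending only on $\gamma$. Let $\psi_0$ be the Fourier projection of $\phi$ onto $E$. It is real because $E$ is symmetric. It is smooth and bounded, with bounded gradient, because $E$ is compact. Also,
$$\|\psi_0^2-\tilde\rho\|_1\le2\|\psi_0-\phi\|_2\le\gamma/16.$$
By (10), $\int h\,\psi_0^2\ge\gamma/16$ whenever $\int h\,d\mathcal D\ge\delta+\gamma$. Taking $h=1$ shows that $\psi_0\ne0$.

Since $\|\psi_0\|_2\le1$, the function $\psi=\psi_0/\|\psi_0\|_2$ satisfies the same lower bound. Its spectral measure is a probability measure on $E$, so $\psi\in\mathcal W$ and $\operatorname{tr}(SM(\psi))\le C_1/\epsilon^2$. ∎
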